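# The Labels of Belief Propagation in the Limit of Weak Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Belief Propagation (BP) on a pairwise Markov Random Field is often replaced by a linear equation system, on the grounds that both assign the same labels once potentials and priors are weak. This paper asks what those limit labels are. We consider unweighted graphs with two classes and one homophily potential, and let potential and priors vanish at the same rate. Deciding the limit label of a node is then PL-complete for the linearization and PP-complete for exact inference. For BP it is equivalent to PosSLP, the problem of finding the sign of an integer given by an arithmetic circuit. The equivalence extends to arbitrary pairwise networks with rational parameters, and it holds on bounded-degree graphs at every sufficiently small fixed rational strength. On bounded-degree homophily networks with $n$ nodes, the largest number of times a BP label can change as the strength decreases is $2^{\Theta(n)}$, against $O(n)$ for exact inference. Our constructions have extremely small margins, so the results concern labels and not the additive accuracy of beliefs.

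## 1 Introduction

Belief Propagation (BP) approximates the marginals of a Markov Random Field (MRF) by passing messages along its edges (Pearl 1988). In node classification one keeps only the most probable class of each node, its Maximum Marginal label. For weak potentials, BP converges geometrically to a unique fixed point (Mooij and Kappen 2007), and this regime is usually considered the easy one.

**Linearized BP.** Koutra et al. (2011) and Gatterbauer et al. (2015) replace BP by a linear system, and Gatterbauer (2017) extends this approach to arbitrary pairwise MRFs. Theorem 4 of the last paper states that BP and the linear system give the same labels in the limit of weak potentials and priors. A leading-order calculation confirms this when the shortest paths to the nearest labeled nodes favor one class. On unweighted graphs these votes can tie, and then higher orders decide. Baranwal (2026) measures numerically how much accuracy a linearized rule loses on random trees. We know of no work that asks *what BP computes in this limit*.

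**Complexity of inference.** Exact marginals are #P-hard (Roth 1996). Approximate BP fixed points can be found in polynomial time on sparse binary models (Shin 2012), but an additive approximation does not decide a label. Exact sign questions lead to PosSLP: given a straight-line program over $+,-,\times$ that starts from 1, is its output positive? This problem captures polynomial time with exact real arithmetic, is at least as hard as comparing sums of square roots, and lies in the counting hierarchy (Allender et al. 2009). Bürgisser and Jindal (2024) give conditional evidence that it is intractable. Threshold problems for branching processes are equivalent to it (Etessami and Yannakakis 2009; Etessami, Stewart, and Yannakakis 2012). Those models have products, adjustable coefficients, and a direction of computation built in. A homophily network offers only one potential on undirected edges.

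**Contributions.** We determine the complexity of the limit label for the linearization, for BP, and for exact inference on the same simple inputs (Fig. 1). The main step shows that BP on a bounded-degree, two-class homophily network can evaluate any arithmetic circuit, simultaneously for all small strengths. This has three further consequences.

1. Hardness persists at every sufficiently small fixed strength.
2. A BP label can change exponentially often and can settle doubly exponentially late. Both bounds are tight up to the constant in the exponent.
3. Without any complexity assumption, there are networks on which no linear system of subexponential size and degree in the strength predicts the BP label noticeably better than a coin flip.

We also extend the hardness of the limit to every circulant potential whose residual has maximal rank, and we show on a six-node tree that the limit theorem cited above needs a hypothesis that excludes ties.

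| | Linearization | **BP** | Exact inference |
|---|---|---|---|
| limit label | PL-complete | PosSLP-complete | PP-complete |
| most label changes | $O(n)$ | $2^{\Theta(n)}$ | $O(n)$ |
| label is final below strength | $2^{-O(n)}$ | $2^{-2^{\Theta(n)}}$ | $2^{-O(n)}$ |

Figure 1: Results for two-class homophily networks with $n$ nodes. The last two rows are worst cases over bounded-degree networks and small strengths.

## 2 Three labelings of a weak network

**Definition 1** (Network). *A network is a simple graph with $n$ nodes, $m\ge1$ edges, and maximum degree $d$. Node $s$ has $k_s$ classes and a vector $\mathbf b_s$, and edge $st$ has a matrix $\mathbf F_{st}=\mathbf F_{ts}^{\mathsf T}$. All entries are rationals in $[-1,1]$. At "strength" $\epsilon$, the potentials and priors are*
$$\psi_{st}(j,i)=1+\epsilon F_{st}(j,i),\qquad x_s(j)\propto 1+\epsilon b_s(j).$$

The messages and beliefs of BP satisfy
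$$m_{st}(i)\propto\sum_j\psi_{st}(j,i)\,x_s(j)\prod_{r\in N(s)\setminus t}m_{rs}(j),\qquad y_s(j)\propto x_s(j)\prod_{r\in N(s)}m_{rs}(j),\tag{1}$$
where $\mathbf m_{st}$ sums to $k_t$ and $\mathbf y_s$ sums to 1.

We always assume $\epsilon\le 1/(2d)$. A matrix with entries in $[1-\epsilon,1+\epsilon]$ contracts Hilbert's projective metric by a factor $\epsilon$ (Birkhoff 1957). A parallel BP update therefore at least halves the largest such distance between two sets of messages. So the positive fixed point is unique, and by the implicit function theorem it is analytic in $\epsilon$ on $[0,1/(2d)]$.

**Definition 2** (Signed and homophily networks). *A network is "signed" if its classes are $\pm1$, $F_{st}(j,i)=W_{st}\,ji$ with $W_{st}=\pm1$, and $b_s(j)=b_s\,j$ with $b_s\in\{-1,0,1\}$. Nodes with $b_s\neq0$ are "seeds." A "homophily network" is a signed network with $W_{st}=1$ on all edges.*

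For BP and for exact inference, being a seed has the same effect as having a leaf neighbor whose class is observed.

The *margin* of node $v$ is $z_v=y_v(+1)-y_v(-1)$, and its sign is the label. Let $f(x)=\operatorname{artanh}(\epsilon\tanh x)$. On a signed network, Eq. (1) can be written with scalar messages $u_{st}$ and *fields* $h_s$:
$$u_{st}=W_{st}f(h_s-u_{ts}),\qquad h_s=\operatorname{artanh}(\epsilon b_s)+\sum_{r\in N(s)}u_{rs},\qquad z^{\rm BP}_s=\tanh h_s.\tag{2}$$
With the signed adjacency matrix $\mathbf W$ and the degree matrix $\mathbf D$, the linearization is¹
$$\mathbf z^{\rm Lin}=\epsilon\mathbf b+\epsilon\mathbf W\mathbf z^{\rm Lin}-\epsilon^2\mathbf D\mathbf z^{\rm Lin}.\tag{3}$$
With independent uniform signs $X_s$, the exact margin is
$$z_v^{\rm Ex}=\frac{\mathbb E[X_v\,\Pi]}{\mathbb E[\Pi]},\qquad \Pi=\prod_s(1+\epsilon b_sX_s)\prod_{st}(1+\epsilon W_{st}X_sX_t).\tag{4}$$
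Each margin is analytic at 0, so its sign is constant for all small $\epsilon>0$.

**Definition 3** (Limit problem). *Given a network and a node $v$, the "limit problem" of a method asks whether $z_v>0$ for all sufficiently small $\epsilon>0$. For general networks, $z_v$ is the difference between the beliefs in two specified classes.*

¹ This is the node-wise form in Eq. (20) and Proposition 19 of Gatterbauer (2017). Equation (3) of that paper, read literally, has $\mathbf W^2$ in place of $\mathbf D$. Example 5 covers both readings.

## 3 The limit labels

We first record the case in which the three methods agree. It is the leading term of the standard high-temperature expansion, and it corresponds to the single-pass rule of Gatterbauer et al. (2015).

**Proposition 4** (Shortest paths). *Let node $v$ of a signed network be at distance $\ell<\infty$ from the nearest seed. Then all three margins equal $(\mathbf W^\ell\mathbf b)_v\,\epsilon^{\ell+1}+O(\epsilon^{\ell+2})$.*

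When this vote is tied, the labels can be opposite.

**Example 5** (Opposite labels). Take the tree with edges $vr$, $vs$, $vt$, $rr'$, $ss'$, all homophilous. Let $b_s=b_{r'}=1$, $b_t=b_{s'}=-1$, and $b_v=b_r=0$.

BP is exact on a tree. Without $v$, the margins of $r$, $t$, and $s$ are $\epsilon^2$, $-\epsilon$, and $\mu=(\epsilon-\epsilon^2)/(1-\epsilon^3)$. Hence $z_v^{\rm BP}$ is a positive multiple of
$$\epsilon(\epsilon^2-\epsilon+\mu)-\epsilon^6\mu=\epsilon^4(1-\epsilon^2)\mu>0 .$$
Now let $a=1+\epsilon^2$ and $c=a+\epsilon^4/a$. Eliminating the other five nodes from Eq. (3) gives
$$\big(1+3\epsilon^2-2\epsilon^2/c-\epsilon^2/a\big)\,z_v^{\rm Lin}=\epsilon^2(1/c-1/a)<0 .$$
The bracket is positive, so the labels differ at *every* strength. With $\mathbf W^2$ in place of $\mathbf D$, the expansion $(1-x+x^2)^{-1}=1+x-x^3-\cdots$ gives $z_v=-\epsilon^4+O(\epsilon^5)$, which is again the wrong limit label.

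Our main result shows how far apart the methods are once ties are allowed. "PosSLP-complete" means equivalent to PosSLP under polynomial-time many-one reductions. PL is probabilistic logarithmic space, the class of the question "is this integer determinant positive?", and completeness for it refers to logspace reductions.

**Theorem 6** (Three limits). *On homophily networks, and likewise on signed networks, the limit problem is (i) PL-complete for the linearization, (ii) PosSLP-complete for BP, and (iii) PP-complete for exact inference.*

### BP evaluates arithmetic circuits

A *program* of length $L$ starts from $1$ and an indeterminate $\zeta$. Each step adds, subtracts, or multiplies two earlier values. A value is *live* after a step if that step computed it, or if it is already available and a later step uses it. The *width* is the largest number of values that are live at once.

**Theorem 7** (Simulation). *There are absolute constants $d_0$ and $\epsilon_0\in(0,1/(2d_0)]$ and an analytic function $\xi(\epsilon)=24\epsilon^4+O(\epsilon^6)$, with $0<\xi<1$ and $\xi'>0$ on $(0,\epsilon_0]$, such that the following holds. From a program of length $L\ge 1$ and width $\omega$ for $g\in\mathbb Z[\zeta]$, one can build in polynomial time a homophily network of degree at most $d_0$, with $O(\omega L)$ nodes and a node $v$, such that for all $\epsilon\in(0,\epsilon_0]$*
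$$h_v=\gamma(\epsilon)\big(g(\xi(\epsilon))+e(\epsilon)\big),\qquad\gamma(\epsilon)>0,\quad|e(\epsilon)|\le\epsilon^L.\tag{5}$$

The construction uses a gate whose symmetry cancels all linear transmission between its terminals and leaves the product of three inputs. Each layer of gates cubes the size of the signal. After some initial layers, both the higher-order terms and the influence of later layers are too small to affect any value the program can produce.

### Arbitrary pairwise networks

The matching upper bound needs no restriction on classes or potentials.

**Theorem 8** (Upper bound). *For arbitrary networks, the limit problem of BP reduces to PosSLP. So does the question whether $z_v^{\rm BP}>0$ at a given rational strength $\epsilon\le1/(2d)$.*

Hardness is not special to two classes or to symmetric potentials.

**Theorem 9** (Circulant potentials). *Fix $k\geq2$ and a rational function $\varphi:\mathbb Z_k\to[-1,1]$ with sum zero such that the matrix $F(j,i)=\varphi(i-j)$ has rank $k-1$. The limit problem of BP is PosSLP-complete on directed networks of bounded degree in which every arc carries $\mathbf F$ and every $\mathbf b_s$ is zero or the indicator of a class.*

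Here "rational" refers to the values of $\varphi$. The theorem covers $k$-class homophily and heterophily, as well as the cyclic $3\times3$ potential in the experiments of Gatterbauer (2017).

## 4 Consequences

**Questions.** We now answer three questions about positive strengths. Throughout, we consider homophily networks of degree at most $d_0$ and strengths in $(0,\epsilon_0]$. In this range both BP and the iteration of Eq. (3) converge geometrically.

> **Question 1.** *Is the hardness an artifact of taking a limit?*

**Corollary 10** (Fixed strength). *For each fixed rational $\epsilon\in(0,\epsilon_0]$, deciding whether $z_v^{\rm BP}>0$ on these networks is PosSLP-complete.*

Indeed, given a program for an integer $a$, apply Theorem 7 to the nonzero constant $g=2a-1$. At every strength up to $\epsilon_0$, the label is positive exactly when $a>0$. Together with Theorem 8, this proves both the corollary and Theorem 6(ii).

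> **Question 2.** *How weak must the potentials be before the labels settle?*

**Theorem 11** (Label changes). *Among these networks with $n$ nodes, the largest number of sign changes of $z_v^{\rm BP}$ on $(0,\epsilon_0]$ is $2^{\Theta(n)}$. The smallest strength at which a change can occur is $2^{-2^{\Theta(n)}}$. The margins $z_v^{\rm Lin}$ and $z_v^{\rm Ex}$ change sign $O(n)$ times, and never below $2^{-O(n)}$.*

So the labels of BP can be far less stable than the exact labels they approximate.

> **Question 3.** *Would a larger linear system reproduce the labels of BP?*

By Theorem 6, no polynomial-time method finds all limit labels unless PosSLP is in P. Across strengths there is an unconditional answer. A *linear surrogate of size $N$* is a square system $\mathbf A(\epsilon)\mathbf y=\mathbf c(\epsilon)$ with at most $N$ unknowns and $\det\mathbf A\not\equiv0$. Its entries are real polynomials of degree at most $N$, and it predicts the sign of its first unknown. The coefficients may depend on the network in any way.

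**Theorem 12** (No small surrogate). *There are a constant $c>0$ and a sequence of these networks with $n\to\infty$ nodes, each with a node $v$, such that every linear surrogate of size at most $2^{cn}$ matches the BP label of $v$ on at most a fraction $\frac12+o(1)$ of the interval $(0,\epsilon_0]$.*

Notice that Eq. (4) is itself a surrogate of size $O(n)$. On these networks, BP therefore matches the exact label no better than a coin flip.

## 5 Conclusions

Weak potentials make the beliefs of BP nearly linear, but not its labels. On two-class homophily networks, the three methods agree in the limit whenever the shortest-path vote is decisive. In general, their limit labels are as hard as the signs of a determinant, an arithmetic circuit, and a permanent. The hard instances for BP rely on exact symmetries and have doubly exponentially small margins, so they do not conflict with the good average accuracy reported for the linearization. We leave open which single potentials without circulant symmetry have a tractable limit problem.

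## A Nomenclature

| | |
|---|---|
| $\epsilon$ | strength of potentials and priors |
| $u_{st},\ h_s,\ z_s$ | scalar message, field, margin |
| $\Phi_i$ | sum of the messages from a gate to its terminal $i$ |
| $p,\ q$ | linear and cubic coefficients of a gate |
| $V_\ell$ | registers in layer $\ell$ |
| $M_\ell$ | largest absolute field of a register in layers $\ell,\ell+1,\dots$ |
| $a_v$ | value that register $v$ should hold |

## B Derivation of the simulation

This section proves Theorem 7. All implied constants in it are absolute, and we take $\epsilon_0$ small enough relative to them.

### Removing negative edges

The *cover* of a signed network has nodes $(s,\alpha)$ for $\alpha=\pm1$, homophily edges between $(s,\alpha)$ and $(t,\alpha W_{st})$, and seed values $\alpha b_s$. Ruozzi and Jebara (2014) use this cover to make binary models attractive.

**Lemma 13** (Cover). *Node $(v,+1)$ of the cover has the same BP margin and the same linearized margin as $v$.*

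*Proof Lemma 13.* Give node $(s,\alpha)$ the field $\alpha h_s$, and let the message from $(s,\alpha)$ to $(t,\beta)$ be $\beta u_{st}$. Since $f$ is odd, this solves Eq. (2) on the cover. Likewise, the values $\alpha z_s^{\rm Lin}$ solve Eq. (3). The degrees are unchanged, so both solutions are unique. □

It therefore suffices to build a signed network.

### A product gate

A *gate of sign $c=\pm1$* on four distinct *terminals* $1,\dots,4$ consists of eight new non-seed nodes, one for each $\sigma\in\{\pm1\}^4$ with $\sigma_1\sigma_2\sigma_3\sigma_4=-c$. Node $\sigma$ is joined to each terminal $i$ by an edge of sign $\sigma_i$, and it has no other edges.

Summing over sign patterns to extract a product is known for feed-forward neural networks (Lin, Tegmark, and Rolnick 2017). Here we must also control the messages that flow backward.

**Lemma 14** (Gate). *There are analytic functions $p=24\epsilon^4+O(\epsilon^6)$ and $q=16\epsilon^4+O(\epsilon^6)$ with the following property. At a BP fixed point, let $\mathbf h=(h_1,\dots,h_4)$ be the fields of the terminals, $\|\mathbf h\|=\max_i|h_i|$, and $\pi_i=\prod_{j\ne i}h_j$. If $\epsilon$ and $\|\mathbf h\|$ are below an absolute constant, then*
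$$\Phi_i=-p\,h_i+c\,q\,\pi_i+O\big(\|\mathbf h\|^2(|h_i|+q|\pi_i|)\big).\tag{6}$$

*Proof Lemma 14.* Consider first a non-seed node $w$ whose only edges are four positive edges to the terminals. Given $\mathbf h$, the eight messages on these edges satisfy the closed system
$$u_{iw}=f(h_i-u_{wi}),\qquad u_{wi}=f\Big(\sum_{j\ne i}u_{jw}\Big).$$
Since $|f'|\le\epsilon$, this system is a contraction. Write its unique solution as $u_{wi}=\phi_i(\mathbf h)$. By the implicit function theorem, $\phi_i$ is a convergent power series in $(\epsilon,\mathbf h)$ near the origin.

As $f$ is odd, a node with edge signs $\sigma$ sends $\sigma_i\phi_i(\sigma_1h_1,\dots,\sigma_4h_4)$ to terminal $i$. By symmetry we may take $i=4$. The sum of $\prod_j\sigma_j^{\beta_j}$ over the eight patterns is $8$ if all $\beta_j$ are even, $-8c$ if all are odd, and $0$ otherwise. Therefore
$$\Phi_4=h_4P+c\,h_1h_2h_3\,Q,$$
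where $P$ and $Q$ are convergent power series in $\epsilon$ and $h_1^2,\dots,h_4^2$.

Let $\mu_j=\tanh h_j$ and $S=\mu_1+\mu_2+\mu_3$. Expanding in $\epsilon$ gives $u_{wj}=\epsilon^2\sum_{l\neq j}\mu_l+O(\epsilon^4)$, and then
$$\phi_4=\epsilon^2S+\epsilon^4\Big(\sum_{j\le3}\Big[\frac{\mu_j^3}{3}-(1-\mu_j^2)\sum_{l\ne j}\mu_l\Big]-\frac{S^3}{3}\Big)+O(\epsilon^6).$$
The coefficient of the monomial $h_4$ is $-3\epsilon^4+O(\epsilon^6)$. The only displayed term that involves all of $h_1,h_2,h_3$ is $-2\epsilon^4\mu_1\mu_2\mu_3$. Thus $Q$ is divisible by $\epsilon^4$, and $p:=-P|_{\mathbf h=0}$ and $q:=Q|_{\mathbf h=0}$ have the stated expansions. Finally, $P=-p+O(\|\mathbf h\|^2)$ and $Q=q\,(1+O(\|\mathbf h\|^2))$, which is Eq. (6). □

### Theorem 7: The simulation

The use of doubly exponentially small signals to suppress Taylor remainders also appears in the reductions of Miltzow and Schmiermann (2021).

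*Proof Theorem 7.* By prepending one step, we may assume that the program starts from $1$ and $1-\zeta$. Let $T=2L+3$.

(*i*) *Registers.* We arrange nodes called registers in layers $V_0,\dots,V_{T+L}$. Each register outside $V_0$ is defined by one or two *terms*. A term is a sign times a product of three distinct registers of the previous layer.

Layers $V_0,\dots,V_{T-1}$ have three registers each. Later layers consist of *blocks* of two data registers and three unit registers. Layer $V_T$ has one block for each of the two inputs. Every register in $V_1,\dots,V_T$ is the product of the three registers of the previous layer.

For $i\ge1$, layer $V_{T+i}$ has one block for each value that is live after step $i$:

- For a value that is carried over, each unit is the product of the three old units of its block. Each data register is the old first data register times two old units.
- For the new value, let $x$ be the first data register of the left operand, $y$ the second data register of the right operand, and $o_1,o_2,o_3$ the units of the left operand. The new units are $o_1o_2o_3$. The new data registers are $xyo_1$ for a product, and $xo_1o_2\pm yo_1o_2$ for a sum or difference.

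(*ii*) *Network.* The registers of $V_0$ are the only seeds and have $b=1$. For each term, add a gate of its sign on its three factors and the register it defines. Each register then lies in at most 13 gates.

An *idle gate* on a register is a gate of sign $+1$ whose other three terminals are new non-seed nodes with no further edges. Add idle gates until each register $v$ lies in exactly $K_v$ gates. Here $K_v=14$ for the two data registers of the input $1-\zeta$ in $V_T$, and $K_v=13$ otherwise. The network has $O(\omega L)$ nodes and degree at most $d_0=112$. Put
$$\kappa_v=\frac{q}{1+K_vp},\qquad\kappa=\frac q{1+13p},\qquad\xi=\frac{p}{1+14p}.$$
Then $\kappa_v=(1-\xi)\kappa$ for the two special registers and $\kappa_v=\kappa$ for all others. The function $\xi$ has the properties claimed.

(*iii*) *Removing the feedback.* Every message is at most $\operatorname{artanh}\epsilon$ in absolute value, so all fields are $O(\epsilon)$ and Lemma 14 applies. In an idle gate, take the new terminal $i$ with the largest $|h_i|$. Since $h_i=\Phi_i$, Eq. (6) gives $(1+p)|h_i|=O(\epsilon^2)|h_i|$. So all three new terminals have field 0.

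Let $v\in V_\ell$ with $\ell\geq1$, and let $\Sigma_v$ be the sum of its terms evaluated at the fields. In any gate on $v$ that does not define $v$, the product of the other three fields is at most $M_\ell^3$ in absolute value. Summing Eq. (6) over the gates on $v$ gives
$$(1+K_vp)\,h_v=q\,\Sigma_v+O\big(M_{\ell-1}^2M_\ell+qM_{\ell-1}^5\big).\tag{7}$$
The sequence $M_\ell$ is nonincreasing. Taking the maximum over all layers from $\ell$ on therefore yields $M_\ell\le O(qM_{\ell-1}^3)+O(\epsilon^2)M_\ell$, and hence $M_\ell=O(qM_{\ell-1}^3)$. Substituting this into Eq. (7) gives a purely forward recursion:
$$h_v=\kappa_v\big(\Sigma_v+O(M_{\ell-1}^5)\big).\tag{8}$$
We also get $M_\ell\le M_{\ell-1}^3$, so each $M_\ell$ is attained in $V_\ell$ itself. Since $M_0^2\le\epsilon$,
$$M_\ell^2\le\eta:=\epsilon^{3^{T-1}}=\epsilon^{9^{L+1}}\qquad\text{for }\ell\ge T-1.$$

(*iv*) *The initial layers.* The fields in $V_0$ are $\epsilon+O(\epsilon^2)$, so they are positive and lie in $[M_0/2,M_0]$. Suppose that $\ell\le T$ and that the three fields in $V_{\ell-1}$ are positive and lie in $[M_{\ell-1}/2,M_{\ell-1}]$. Their product $\pi$ is at least $M_{\ell-1}^3/8$. By Eq. (8),
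$$h_v=\kappa_v\,\pi\,\big(1+O(M_{\ell-1}^2)\big)\qquad\text{for }v\in V_\ell.$$
For $\ell<T$, this proves the same property for $V_\ell$. For $\ell=T$, put $\gamma_0=\kappa\pi>0$. Then $h_v/\gamma_0=a_v+O(\eta)$ on $V_T$, where $a_v=1-\xi$ for the two special registers and $a_v=1$ otherwise.

(*v*) *The computation.* Define $a_v$ in later layers by evaluating the terms exactly. Then every unit has value 1, and every data register holds its program value at $\zeta=\xi$. Let $B_i=3^{5^i}$. By induction, $|a_v|\le B_i-1$ on $V_{T+i}$.

Put $\gamma_{i+1}=\kappa\gamma_i^3$ and $e_i=\max_{v\in V_{T+i}}|h_v/\gamma_i-a_v|$. If $e_i\le1$, then $M_{T+i}\le\gamma_iB_i$ and so $M_{T+i}^5\le\eta\gamma_i^3B_i^3$. Step (*iv*) and Eq. (8) thus give, for an absolute constant $C$,
$$e_0\le C\eta,\qquad e_{i+1}\le6B_i^2e_i+C\eta B_i^3 .$$
For $\epsilon\le\min(1/3,1/C)$ we have $C\eta B_L\le\epsilon^{9^{L+1}-1-5^L}\le\epsilon^L$. Since $7B_i^3\le B_{i+1}$, induction gives $e_i\le C\eta B_i\le\epsilon^L$ for all $i\le L$.

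A data register of the output therefore satisfies Eq. (5) with $\gamma=\gamma_L$. Passing to the cover (Lemma 13) completes the proof. □

## C Derivation of the upper bound

We combine a separation bound with Newton's method, following Allender et al. (2009), Etessami, Stewart, and Yannakakis (2012), and Balaji et al. (2023). The *norm* of a polynomial is the sum of the absolute values of its coefficients.

**Lemma 15** (Small arguments). *Let $R$ be a nonzero univariate integer polynomial of degree at most $\Delta$ and norm at most $H$. For $0<\epsilon\le1/(2H)$, the value $R(\epsilon)$ has the sign of the lowest nonzero coefficient, and $|R(\epsilon)|\ge\epsilon^\Delta/2$.*

*Proof Lemma 15.* Let the lowest term have degree $j$. Its absolute value is at least $\epsilon^j$, while the other terms contribute at most $H\epsilon^{j+1}\le\epsilon^j/2$. □

We use quantifier elimination in the following form (Basu, Pollack, and Roy 2006, Theorem 14.16). Suppose a subset of $\mathbb R$ or $\mathbb R^2$ is defined by an existential formula with $N$ quantified variables, whose integer polynomials have degree at most $\delta\ge2$ and $\tau$-bit coefficients. Then it has a quantifier-free description by integer polynomials of degree $\delta^{O(N)}$ with coefficients of $\tau\delta^{O(N)}$ bits.

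**Lemma 16** (Separation). *Let $z=z_v^{\rm BP}$ in a network of input size $I$. There are bounds $\Delta\le2^{{\rm poly}(I)}$ and $H\le2^{2^{{\rm poly}(I)}}$ such that, unless $z\equiv0$:*

1. *$z$ has at most $\Delta$ zeros in $(0,1/(2d)]$;*
2. *$|z(\epsilon)|\ge\epsilon^\Delta/(2H)$ for all strengths $\epsilon\le1/(2H)$.*

*For signed networks of bounded degree, $\Delta\le2^{O(n)}$ and $H\le2^{2^{O(n)}}$. Moreover, if a rational strength is part of the input, then $z(\epsilon)=0$ or $|z(\epsilon)|\ge2^{-2^{{\rm poly}(I)}}$.*

*Proof Lemma 16.* Clear the denominators in Eq. (1) and require the messages to be positive. Since the fixed point is unique, this defines the graph of $z$ over $(0,1/(2d)]$ by an existential formula. Its $N\le{\rm poly}(I)$ quantified variables are the message entries, its degree is at most $d+2$, and its coefficients have ${\rm poly}(I)$ bits. For signed networks of bounded degree, $N=O(n)$, and the degree and bit length are constant.

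Eliminate the quantifiers. The graph has empty interior, so at each of its points one of the finitely many resulting nonzero polynomials vanishes. One of them, $R(\epsilon,Z)$, vanishes at uncountably many points of the graph, and by analyticity on all of it. Let $\Delta$ and $H$ be the bounds on its degree and norm given by quantifier elimination.

Divide $R$ by the largest power of $Z$ that divides it. As $z\not\equiv0$ is analytic, we still have $R(\epsilon,z(\epsilon))\equiv0$, and now $R(\epsilon,0)\not\equiv0$. Since $|z|\le1$,
$$|R(\epsilon,0)|\le H\,|z(\epsilon)|.$$
This gives claim 1, and together with Lemma 15 it gives claim 2.

For a given rational strength, substitute it before eliminating the quantifiers. Then $z(\epsilon)$ is a root of a nonzero integer polynomial $R(Z)$ of norm $2^{2^{{\rm poly}(I)}}$. Apply Lemma 15 to $R(Z)$ and $R(-Z)$. □

*Proof Theorem 8.* By Lemma 16, the limit sign equals the sign at a strength $\epsilon=2^{-2^{{\rm poly}(I)}}$, which is obtained from $1/2$ by repeated squaring. In both problems we thus have a short circuit for $\epsilon$. We also have one for a number $\rho=2^{-2^{{\rm poly}(I)}}$ such that $z(\epsilon)=0$ or $|z(\epsilon)|\ge\rho$.

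Let $G$ be the parallel BP update and $\mathbf m^*$ its fixed point. The map $G$ sends the box $[1/4,4]^N$ into $[1/3,3]^N$. On this box, $G$ and the margin are rational functions of the messages with denominators at least $4^{-d-1}$. Their first and second derivatives are therefore bounded in operator norm by some $B=2^{{\rm poly}(I)}$, uniformly in $\epsilon$.

On the box, Hilbert's metric is at most a constant times the maximum norm, and the converse holds for normalized messages. So the $j$-th iterate of $G$ has Lipschitz constant $O(2^{-j})$. It follows that $\|G'(\mathbf m^*)^j\|=O(2^{-j})$ and $\|(\mathbf I-G'(\mathbf m^*))^{-1}\|=O(1)$.

Hence there is an absolute constant $C$ such that, within distance $1/(CB)$ of $\mathbf m^*$, a Newton step for $\mathbf m=G(\mathbf m)$ is defined and reduces the error $e$ to at most $CBe^2$. Starting from uniform messages, $O(\log B)$ BP iterations achieve $CBe\le1/2$. Each Newton step then squares this bound. After polynomially many steps we have a value $\tilde z$ with $|\tilde z-z(\epsilon)|<\rho/4$.

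Each step is a polynomial-size circuit over $+,-,\times,\div$, because Cramer's rule can be evaluated with the division-free determinant of Berkowitz (1984). Remove the divisions by carrying numerators and denominators separately. Then $z(\epsilon)>0$ exactly when the product of the numerator and the denominator of $\tilde z-\rho/2$ is positive. This is one instance of PosSLP. □

## D The linearization and exact inference

*Proof Proposition 4.* For the linearization, expand $\mathbf z^{\rm Lin}=\epsilon\sum_j(\epsilon\mathbf W-\epsilon^2\mathbf D)^j\mathbf b$. A product contributes at $v$ only if it has at least $\ell$ factors $\mathbf W$.

For exact inference, expand $\mathbb E[X_v\Pi]$. A nonzero term must contain a path from $v$ to a seed together with the factor of that seed. The lowest-order terms are exactly the shortest such paths, and $\mathbb E[\Pi]=1+O(\epsilon)$.

For BP, let $\ell(s)$ be the distance from $s$ to the seeds. By induction, every iterate from zero messages has $u_{st}=O(\epsilon^{\ell(s)+2})$. So does the fixed point, which differs from the $j$-th iterate by $O(\epsilon^j)$. At a seed, $h_t=\epsilon b_t+O(\epsilon^2)$. At any other node $t$, only neighbors $s$ with $\ell(s)=\ell(t)-1$ contribute to $h_t$ at order $\ell(t)+1$. For these, $u_{st}=\epsilon W_{st}h_s+O(\epsilon^{\ell(t)+2})$. Induction on $\ell(t)$ finishes the proof. □

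### Theorem 6(i): The linearization

A GapL function is the number of accepting minus the number of rejecting paths of a nondeterministic logspace machine. The integer determinant is in GapL, and PL consists of the sets on which some GapL function is positive (see Allender and Ogihara 1996).

*Proof Theorem 6(i).* Let $\mathbf A_v$ be the matrix $\mathbf I-\epsilon\mathbf W+\epsilon^2\mathbf D$ with column $v$ replaced by $\mathbf b$. The unmodified matrix is strictly diagonally dominant with positive diagonal. By Cramer's rule, $z_v^{\rm Lin}$ therefore has the sign of $\det\mathbf A_v$. This is an integer polynomial of degree at most $2n$ and norm at most $(2d+2)^n\le2^{n^2}$. By Lemma 15, the limit sign is the sign at $\epsilon=2^{-n^2-1}$. At that strength, $\epsilon^{-2}\mathbf A_v$ is an integer matrix that can be written in logarithmic space. This proves membership.

For hardness, take a GapL function $g$. Then $2g-1$ is a nonzero GapL function that is positive on the same inputs. We may assume that its machine records the time and its last guess, and that all its paths have equal length. Its configuration graph is then layered.

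Forget the directions, give all edges sign $+1$, and make the initial configuration the only seed, with $b=1$. Join each final configuration to a new node $v$, with sign $+1$ if it accepts and $-1$ if it rejects. The signed number of shortest paths from the seed to $v$ is $2g-1$. Now apply Proposition 4 and Lemma 13. □

### Theorem 6(iii): Exact inference

*Proof Theorem 6(iii).* The numerator in Eq. (4) is an integer polynomial of degree at most $n+m$ and norm at most $2^{n+m}$. By Lemma 15, we may set $\epsilon=2^{-n-m-1}$. A positive multiple of the numerator is then a sum of $2^n$ integers, each computable in polynomial time. Testing whether such a sum is positive is in PP (Fenner, Fortnow, and Kurtz 1994).

(*i*) *A hard problem.* It is PP-complete to decide whether a Boolean formula accepts more than half of its assignments. Write the formula as a $0/1$-valued arithmetic formula $B(Y_1,\dots,Y_t)$. The sum of $4B-2-\prod_iY_i$ over $\{0,1\}^t$ is odd, and it is positive exactly in the yes case.

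Valiant (1979) converts such a sum, in polynomial time, into a matrix over a fixed finite set of rationals whose permanent is a positive multiple of the sum. Clear the denominators. Then replace each arc of integer weight $a$ by $|a|$ two-step paths of weight $\operatorname{sign}a$ through new vertices with unit loops. This shows that it is PP-hard to decide whether $\operatorname{per}\mathbf A>0$ for $\mathbf A\in\{-1,0,1\}^{r\times r}$ with $\operatorname{per}\mathbf A\ne0$.

(*ii*) *The network.* Take nodes $s_1,\dots,s_r$ and $t_1,\dots,t_r$ and $v_0,\dots,v_r$. Join $s_i$ to $t_j$ with sign $A_{ij}$ whenever $A_{ij}\neq0$. For each $j\ge1$, add a gate of sign $+1$ on $(v_{j-1},v_j,s_j,t_j)$. The only seed is $v_0$, with $b=1$. We ask for the label of $(v_r,+1)$ in the cover.

Lemma 13 does not apply to exact inference, so we analyze the cover directly with sum and difference variables (Lebowitz 1974). Write $X_{(s,\alpha)}=E_s+\alpha O_s$. One of $E_s,O_s$ is $\pm1$ and the other is 0. With $J=\operatorname{artanh}\epsilon$, a configuration has weight proportional to
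$$\exp\Big(2J\sum_{st}(E_sE_t+W_{st}O_sO_t)+2JO_{v_0}\Big).$$
Negating all $E_s$ preserves this weight, so the margin is the mean of $O_{v_r}$.

(*iii*) *Summing out a gate.* Summing over the inner nodes of a gate leaves a function of its terminals. Negating two of $O_1,\dots,O_4$ only permutes the inner nodes. Hence this function has the form $\Gamma+\lambda O_1O_2O_3O_4$, where $\Gamma$ is even in each $O_i$ and $\lambda$ depends only on $J$.

If all $O_i=\pm1$, the function equals $\prod_\sigma4\cosh^2(J\sum_i\sigma_iO_i)$. This is $4^8\cosh^{16}(2J)$ when $\prod_iO_i=1$, and $4^8\cosh^4(4J)$ otherwise. Since $\cosh^4(2J)>2\cosh^2(2J)-1=\cosh(4J)$, we have $\lambda>0$.

(*iv*) *The margin.* Expand the product of the gate functions in the weighted sum of $O_{v_r}$. Parity in $O_{v_r},O_{v_{r-1}},\dots,O_{v_1}$, in this order, forces the $\lambda$-term of every gate. Only configurations in which all terminals have $O=\pm1$ and $E=0$ then contribute. With $\theta=\tanh2J$, the margin is a positive multiple of
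$$\sum_{O\in\{\pm1\}^{2r}}\ \prod_jO_{s_j}O_{t_j}\prod_{i,j}(1+\theta A_{ij}O_{s_i}O_{t_j}).$$
The surviving terms are the edge sets in which all $2r$ nodes have odd degree. The smallest such sets are the perfect matchings, so the lowest term is $4^r\theta^r\operatorname{per}\mathbf A$. The limit label is therefore the sign of $\operatorname{per}\mathbf A$. □

## E Label changes and linear surrogates

*Proof Theorem 11.* Lemma 16 gives the upper bounds for BP. The bounds for the other two methods follow from Lemma 15 and the degrees and norms in Appendix D, since $m=O(n)$.

For the lower bounds we use the classical short programs for Chebyshev polynomials. Iterating $x\mapsto2x^2-1$ a total of $r$ times, starting from $\zeta$, is a program of length $3r$ and constant width. Theorem 7 turns it into a network with $O(r)$ nodes whose label is the sign of
$$\cos\big(2^r\vartheta(\epsilon)\big)+e(\epsilon),\qquad\vartheta=\arccos\xi,\quad|e|\le\epsilon_0^{3r}.\tag{9}$$
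The function $\vartheta$ sweeps an interval of constant positive length, so the label changes $\Omega(2^r)$ times.

The polynomial $2^{2^r}\zeta-1$ also has a program of length $O(r)$ and constant width. Its network has a negative limit label, but a positive label at the strength where $\xi(\epsilon)=2^{1-2^r}$. That strength is $\Theta(2^{-2^r/4})$. Adding isolated nodes gives both lower bounds for all large $n$. □

*Proof Theorem 12.* Use the networks of Eq. (9), and let $\lambda_r(\epsilon)$ be their BP label. Choose $c$ so that $2^{cn}\le2^{r/3}$. By Cramer's rule, the prediction $\mu(\epsilon)$ of a surrogate of size $N\le2^{r/3}$ is the sign of a polynomial of degree at most $2N^2$, apart from finitely many points. So $\mu$ is constant on each of $O(2^{2r/3})$ intervals.

Fix $\delta\in(0,\epsilon_0)$ and let $S(x)=\operatorname{sign}\cos x$. On $[\delta,\epsilon_0]$, the derivative $\vartheta'$ is bounded away from zero. By Eq. (9), $\lambda_r=S(2^r\vartheta)\ne0$ there, outside a set whose measure tends to 0.

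The function $S$ has a bounded antiderivative. Integration by parts therefore bounds the integral of $S(2^r\vartheta)$ over any subinterval of $[\delta,\epsilon_0]$ by $O_\delta(2^{-r})$. Summing over the intervals on which $\mu$ is constant gives
$$\Big|\int_0^{\epsilon_0}\lambda_r\mu\,d\epsilon\Big|\le\delta+o(1),$$
uniformly over all surrogates. Outside the finitely many zeros of $\lambda_r$, the indicator of $\lambda_r=\mu$ is at most $(1+\lambda_r\mu)/2$. Since $\delta$ was arbitrary, the claim follows. □

## F Circulant potentials

*Proof Theorem 9.* Membership follows from Theorem 8. For hardness we replace signs by cyclic shifts. Only the limit is needed, so it suffices to track orders in $\epsilon$.

(*i*) *Shifts.* Allow an arc $s\to t$ to carry a shift $\sigma\in\mathbb Z_k$, meaning the potential $1+\epsilon\varphi(i-j-\sigma)$. To remove the shifts, take nodes $(s,\alpha)$ for $\alpha\in\mathbb Z_k$, unshifted arcs $(s,\alpha)\to(t,\alpha-\sigma)$, and priors $x_s(\cdot-\alpha)$. As in Lemma 13, the translated messages form the BP fixed point, and $(v,0)$ has the belief of $v$.

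Fields and messages are now logarithms, centered to have mean zero on $\mathbb Z_k$. Write $h=\sum_{\chi\ne1}\hat h(\chi)\chi$ in terms of the characters of $\mathbb Z_k$, and write $\langle\cdot\rangle$ for the mean. Define $(\mathcal F\beta)(i)=\frac1k\sum_j\varphi(i-j)\beta(j)$. Then $\mathcal F1=0$, and by the rank assumption $\mathcal F\chi=\lambda_\chi\chi$ with $\lambda_\chi\ne0$ for every $\chi\neq1$.

(*ii*) *One inner node.* Let $w$ have a uniform prior and receive unshifted arcs from four terminals. As in Lemma 14, its logarithmic message $\phi_i$ to terminal $i$ is an analytic function of $\epsilon$ and the four terminal fields, and it vanishes at $\epsilon=0$. Put
$$A_j=\mathcal F\big(e^{h_j}/\langle e^{h_j}\rangle\big)=\mathcal Fh_j+O(\|h_j\|^2).$$
Normalized to mean 1, the message from $w$ to terminal $j$ is $1+\epsilon^2\mathcal F^{\mathsf T}\sum_{l\ne j}A_l+O(\epsilon^3)$. Hence the message from $j$ to $w$ is $1+\epsilon A_j+\epsilon^3R_j+O(\epsilon^4)$, where $R_j$ is a sum of functions of at most two fields.

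Now multiply three of these messages, normalize, apply the potential, and take the logarithm. Up to terms that depend on at most two fields, we obtain
$$\phi_4=\epsilon^4\mathcal F^{\mathsf T}\big(A_1A_2A_3-A_1\langle A_2A_3\rangle-A_2\langle A_1A_3\rangle-A_3\langle A_1A_2\rangle\big)+O(\epsilon^5).\tag{10}$$
The same holds for the other terminals by symmetry. With shifts $\sigma\in\mathbb Z_k^4$ on the four arcs, the message to terminal $i$ becomes $S_{-\sigma_i}\phi_i(S_{\sigma_1}h_1,\dots,S_{\sigma_4}h_4)$, where $(S_\alpha h)(j)=h(j-\alpha)$.

(*iii*) *Gates.* A gate of sign $-1$ has one inner node for each $\sigma$ with $\sigma_1+\sigma_2=\sigma_3+\sigma_4$. A gate of sign $+1$ has one for every other $\sigma$.

The sum of all shifts of a centered vector is zero. So when $h_i=0$, the two gates send opposite totals $\Phi_i$. If in addition $h_j=0$ for some $j\neq i$, then $\Phi_i=0$: with the other two shifts fixed, $\sigma_i$ runs through $\mathbb Z_k$ and $\sigma_j$ has no effect. Every monomial of $\Phi_i$ is therefore of one of two kinds:

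- it contains a coordinate of $h_i$ and a factor $\epsilon$; or
- it contains a coordinate of each of the other three fields and, by Eq. (10), a factor $\epsilon^4$.

In the part of $\Phi_4$ that is trilinear in $h_1,h_2,h_3$, summing over the shifts keeps only the input characters $(\chi,\chi,\bar\chi)$ with output character $\chi$. Substituting these into Eq. (10), we find that a gate of sign $c$ contributes to $\hat\Phi_4(\chi)$, at lowest order,
$$c\,\epsilon^4q_\chi\,\hat h_1(\chi)\hat h_2(\chi)\hat h_3(\bar\chi),\qquad q_\chi=k^3|\lambda_\chi|^4\big(1+[\chi^2=1]\big)>0.\tag{11}$$

(*iv*) *The computation.* Given a program for an integer $a$, use the registers and terms of Appendix B for $2a-1$, with $\zeta=0$ and no idle gates. In each gate, the register being defined is terminal 4. The degree is bounded in terms of $k$.

Give the registers of $V_0$ the indicator of class 0, and give all other nodes $\mathbf b=\mathbf 0$. The fields in $V_0$ are $\epsilon\gamma_0+O(\epsilon^2)$, where $\hat\gamma_0(\chi)=1/k$. Define
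$$\nu_0=1,\qquad\nu_\ell=3\nu_{\ell-1}+4,\qquad\hat\gamma_\ell(\chi)=q_\chi\,\hat\gamma_{\ell-1}(\chi)^3 .$$
These coefficients are positive and are the same for $\chi$ and $\bar\chi$. We claim that all registers in layers from $\ell$ on have fields $O(\epsilon^{\nu_\ell})$, and that $h_v=\epsilon^{\nu_\ell}(a_v\gamma_\ell+O(\epsilon))$ on $V_\ell$. Here $a_v=1$ on $V_0,\dots,V_T$.

The claim holds for $\ell=0$. Assume it for $\ell-1$, and let $v$ lie in layer $\ell$ or later. In the equation $h_v=\sum\Phi_v$, monomials of the first kind have higher order than $h_v$. Monomials of the second kind have order at least $4+3\nu_{\ell-1}=\nu_\ell$. This proves the first part of the claim. For $v\in V_\ell$, order $\nu_\ell$ is then attained only by the terms (11) of the gates that define $v$, which proves the second part.

Since all its Fourier coefficients are positive, $\gamma_\ell$ has a strict maximum at class 0. In the limit, class 0 is therefore strictly the most probable class of the output register if $a>0$, and strictly the least probable otherwise. □
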